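# The Cubic Cost of Beating Greedy for Diverse Committees with Incomplete Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many voters must be consulted to elect a diverse committee of $k$ out of $m$ candidates when each voter answers at most $t$ questions. Diversity is measured by the Chamberlin-Courant score. For fixed $k$ and $t\ge 2k$, Lindeboom, Brehm, Grossi and Murukannaiah approach the ratio $1-1/e$ with $\tilde O(m/t)$ voters. We prove that ratio $1-1/e+\varepsilon$ requires $\Omega(\varepsilon (m/t)^3)$ voters in large electorates, for every $t$ and all $9/\varepsilon\le k\le \varepsilon m/3$. The bound holds for adaptive algorithms with unlimited computation. We then show that the exponent 3 is optimal. For fixed $k$, $t\ge\sqrt m\log m$ and an optimum bounded away from zero, $\tilde O((m/t)^3)$ voters suffice for ratio $2/3$, under any matroid constraint. Under the same assumptions, ratio $1-\varepsilon$ is attainable with exponent $O(1/\varepsilon^2)$, independently of $k$. The upper bounds concern queries only, and their constants grow very quickly with $k$.

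## 1 Introduction

Civic participation platforms such as Polis collect statements from citizens and ask other citizens whether they agree. A discussion is then summarized by a few statements. If the summary should contain something that as many participants as possible agree with, choosing it is an approval-based committee election under the Chamberlin-Courant score. The scarce resource in this election is attention, since each participant reads only a small part of the statements.

Lindeboom, Brehm, Grossi and Murukannaiah [1] showed that $\tilde O(m)$ adaptive queries suffice to approach a $1-1/e$ fraction of the optimal score. This ratio is optimal in a computational sense: improving it is NP-hard [2]. That does not settle the question for a platform, which can buy computing time more easily than it can recruit participants. With complete ballots, $O(k\log m)$ voters already determine a nearly optimal committee [3]. *How many incomplete ballots does it take to do better than $1-1/e$?*

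We show that the cost jumps from linear to cubic in $m/t$ at exactly this ratio. In particular, a quadratic budget buys no constant improvement for large committees. For fixed $k$, ballots of length at least $\sqrt m\log m$ and an optimum bounded away from zero, a cubic budget does.

## 2 Related work and contribution

**Diverse committees and the ratio $1-1/e$.** The Chamberlin-Courant problem is the Maximum Coverage problem. Under Gap-ETH, its $1-1/e$ threshold persists for running times $f(k)\,\mathrm{poly}(m,n)$ [4]. Nemhauser and Wolsey [5] showed that $1-1/e$ is also a barrier for polynomially many value queries to a *general* monotone submodular function. Our lower bound follows their idea of hiding an optimal set among decoys. The hidden set we use is pairwise independent. That limited independence can distort the probability of a union is well known; see [6].

**Incomplete information.** Halpern, Kehne, Procaccia, Tucker-Foltz and Wüthrich [7] introduced committee selection with $t$ questions per voter. They proved an $\Omega(m^{11})$ bound for justified representation, using candidates with identical low-order marginals. For diversity, [1] gives an $\Omega(m^2)$ bound. Both bounds apply only to non-adaptive algorithms.

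For adaptive algorithms, [1] gives $\Omega(m)$ queries, and Neoh et al. [8] give $\Omega(m/\varepsilon^2)$ queries for additive error $\varepsilon$. Kehne [3] shows that $\Theta(k\varepsilon^{-2}\log m)$ complete ballots are needed for that error. We know of no earlier adaptive lower bound in this model with an exponent of $m$ above one.

On the positive side, approximate inclusion-exclusion [9] estimates every committee's score from intersections of order $O_\varepsilon(\sqrt k)$. This gives ratio $1-\varepsilon$ with an exponent of $m/t$ that grows as $\sqrt k$. Gao and Gao [10] show that $2^{\Omega(\sqrt k)}$ intersection queries are needed to estimate a union of $k$ sets, even adaptively. This does not determine the exponent of $m$.

**Our contribution.** *First*, we prove the cubic lower bound, with a constant that does not depend on $k$ (Theorem 2). *Second*, we match it up to log-factors for ratios up to $2/3$ (Theorem 5). *Third*, we show that every ratio below 1 is attainable with an exponent independent of $k$ (Theorem 7), in contrast to [5]. Table 1 lists the bounds and their assumptions.

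Both algorithms rest on Lemma 4: after conditioning on a few answers, all remaining low-order dependence between candidates lies in a sparse hypergraph. The lemma builds on correlation rounding [11, 12] and on the multi-scale pigeonhole argument of strong regularity lemmas [13]. Correlation rounding controls an *average* tuple of variables, whereas we must control *every* committee. We also use the concave relaxation of coverage due to Dughmi, Roughgarden and Yan [14].

| Ratio | Voters | Source |
|---|---|---|
| below $1-1/e$ | $\tilde\Theta(m/t)$ | [1] |
| in $(1-1/e,\ 2/3]$ | $\tilde\Theta((m/t)^3)$ | Theorems 2 and 5 |
| $1-\varepsilon$ | $\tilde O\big((m/t)^{O(1/\varepsilon^2)}\big)$ | Theorem 7 |

*Table 1: Bounds for a fixed ratio, fixed and sufficiently large $k$, $t\ge\sqrt m\log m$, a large electorate, and an optimum bounded away from zero.*

## 3 Preliminaries

There are $n$ voters and a set $C$ of $m$ candidates. We write $x\in\{0,1\}^C$ for the ballot of a uniformly random voter. For $S\subseteq C$, let $x_S$ be its restriction to $S$, and let $x^S=\prod_{c\in S}x_c$ and $J_S=\sum_{c\in S}x_c$. We write $a_+=\max(a,0)$.

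**Definition 1.** The *Chamberlin-Courant score* of $W\subseteq C$ is $\mathrm{CC}(W)=\mathbb P(J_W\ge1)$.

The *valid* committees are the bases of a known matroid of rank $k$. In the *unconstrained* setting, all $k$-sets are valid. The best score of a valid committee is denoted $\mathrm{opt}$.

A *query* reveals one entry of one voter's ballot. An algorithm has *ballot length* $t$ if it asks each voter about at most $t$ candidates in total. It may be randomized, may choose each query from all earlier answers, and may return to earlier voters.

The upper bounds assume $\mathrm{opt}\ge\theta$ for a constant $\theta>0$. Some such assumption is needed for a bound independent of $n$, as a sample could otherwise contain only empty ballots. In the upper bounds, $m$ is large and $O(\cdot)$ hides factors depending on $k$, $\theta$ and the accuracy parameters.

**Polls.** Fix constants $\sigma$ and $\zeta>0$, and split the voters at random into batches of size $O(\log m)$. Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability $1-O(1/m)$, in each of the polynomially many batches we use, the empirical law of every $x_S$ with $|S|\le\sigma$ is within total variation distance $\zeta$ of its true law. We assume this event throughout.

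To *poll* a set $Q$ of at most $t$ candidates is to ask a new batch about all of $Q$. By choosing $\sigma$ and $\zeta$ last, we may estimate bounded expectations and conditional entropies involving $O(1)$ members of $Q$ to any constant accuracy.

**Rounding.** A *fractional committee* is a convex combination $y$ of indicator vectors of independent sets. By pipage rounding [15], the support of $y$ contains an independent set of score at least
$$\mathbb E\Big[1-\prod_c(1-y_cx_c)\Big]\ \ge\ \mathbb E\big[1-e^{-\langle y,x\rangle}\big].\tag{1}$$
If the support has size $O(1)$, one poll finds such a set up to any constant error $\eta$. We extend it to a valid committee, and call this *rounding* $y$.

## 4 Incomplete information

All proofs not given here are in the appendices.

### 4.1 Lower bound for adaptive algorithms

In the hard instance, each candidate is approved with probability slightly above $1/k$. All candidates are independent, apart from the members of a hidden committee $O$. Most voters approve exactly one member of $O$, and the others approve about $8/\varepsilon$ members. The proportions are chosen so that the members of $O$ are pairwise independent. Thus $O$ covers everyone, but a voter reveals nothing about $O$ until asked about three of its members.

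**Theorem 2.** *Let $0<\varepsilon<1/e$, $9/\varepsilon\le k\le\varepsilon m/3$ and $n\ge16\varepsilon^{-2}k\ln m$. Consider any algorithm with ballot length $t$ that makes at most*
$$\frac{\varepsilon\, m^3}{1000\,t^2}$$
*queries. On some unconstrained instance with $\mathrm{opt}=1$, it attains score at least $1-1/e+\varepsilon$ with probability less than $1/3$.*

In particular, a successful algorithm needs more than $\varepsilon(m/t)^3/1000$ voters. For constant $t$ it needs $\Omega(\varepsilon m^3)$ queries.

### 4.2 Matching upper bound

We use two tools. The first finds an approximately stationary fractional committee.

**Lemma 3.** *Fix $\delta,\eta\in(0,1]$, and let $t$ exceed a suitable constant. With $O(m/t)$ polls one can find a fractional committee $y$, with support of size $O(1)$, such that $u=\langle y,x\rangle$ satisfies*
$$\mathbb E\big[e^{-\delta u}(J_W-u)\big]\le\eta\quad\text{for every valid }W.$$

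The second tool locates the dependence between candidates. Given a family $\mathcal D$ of sets of candidates, call a set *free* if it contains no member of $\mathcal D$.

**Lemma 4.** *Fix $d\ge2$ and $\eta>0$. Let $K\subseteq C$ have size $O(1)$, and let $\sqrt m\log m\le t\le m$. There is $\Delta=\Theta((m/t)\log m)$ such that $O((m/t)^d)$ polls produce, with probability $1-O(1/m)$, a set $R$ of at most $t/4$ candidates and a family $\mathcal D$ of sets of sizes $2,\dots,d$ with the following properties.*

*(a) Every nonempty $T\subseteq C$ lies in $O(\Delta^i)$ members of $\mathcal D$ of size $|T|+i$.*

*(b) For every $k$-set $W$ one can compute a set $S=S(W)$ of size $O(1)$, with $K\subseteq S\subseteq R$, such that every free $T\subseteq W$ with $|T|\le d$ satisfies*
$$\mathbb E\,\Big|\,\mathbb E[x^T\mid x_S]-\prod_{c\in T}\mathbb E[x_c\mid x_S]\,\Big|\le\eta .$$

Note that $\Delta=O(\sqrt m)=o(t)$. A candidate and all its dependent partners therefore fit on one ballot.

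**A certificate of coverage.** Take $d=3$, and let
$$N(a)=\{b:\{a,b\}\in\mathcal D\},\qquad N(a,c)=\{b\notin\{a,c\}:\{a,b,c\}\in\mathcal D\}.$$
Fix an order on $C$. For a committee $W$, a ballot $x$ and $c\in W$, define two quantities.

- $A_c$ is 1 if some approved $a<c$ in $W$ lies in $N(c)$, and 0 otherwise.
- $Z_c$ counts the approved $a<c$ in $W\setminus N(c)$ for which no approved $b<a$ in $W\setminus N(c)$ lies in $N(a)\cup N(a,c)$.

Put
$$\Phi_W=\sum_{c\in W}x_c(1-A_c-Z_c),\qquad \Psi(W)=\mathbb E\Big[\big(\mathbb E[\Phi_W\mid x_{S(W)}]\big)_+\Big].$$
The value $\Psi(W)$ never exceeds $\mathrm{CC}(W)$. If few voters approve several members of an optimal committee, then that committee has a large certificate. If many do, then the fractional committee already beats $1-1/e$. Algorithm 1 tries both.

> **Algorithm 1: certify**
> 1. Find $y$ by Lemma 3 with $\delta=1$, and round it to $W_1$.
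> 2. Apply Lemma 4 with $d=3$ and $K$ the support of $y$.
> 3. Poll sets such that each $R\cup\{a,c\}\cup N(a)\cup N(a,c)$ lies in one of them.
> 4. Let $W_2$ be the valid committee with the largest estimate of $\Psi$.
> 5. Poll $W_1\cup W_2$ and return the committee with the larger estimated score.

**Theorem 5.** *Fix $k$ and $\theta>0$, and let $\sqrt m\log m\le t\le m$. Algorithm 1 has ballot length $t$ and uses $O((m/t)^3\log^3m)$ voters. On every instance with at least that many voters and $\mathrm{opt}\ge\theta$, under any matroid constraint, it is $2/3$-approximate with probability $1-O(1/m)$.*

The hidden constant is an enormous function of $k$, and the algorithm searches exhaustively over sets of candidates. Its purpose is to show that the exponent in Theorem 2 cannot be raised.

In the Polis data studied in [1], the numbers of voters and statements are proportional. In that regime the two theorems determine the necessary ballot length.

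**Corollary 6.** *Fix $k\ge261$ and $\theta\in(0,1]$, and let $n=\Theta(m)$. The least ballot length that allows a $2/3$-approximation with probability $1/2$ on all instances with $\mathrm{opt}\ge\theta$ is $\Omega(m^{2/3})$ and $O(m^{2/3}\log m)$.*

*Proof.* At most $nt$ queries can be made, so Theorem 2 with $\varepsilon=1/e-1/3$ gives the lower bound. If $t$ is a large constant times $m^{2/3}\log m$, Algorithm 1 uses at most $n$ voters. ∎

### 4.3 Upper bound for ratios close to one

Lemma 4 also lets us truncate inclusion-exclusion at a depth that does not depend on $k$.

**Theorem 7.** *Fix $k$, $\theta>0$ and $\varepsilon\in(0,1)$, and let $\sqrt m\log m\le t\le m$. There is an algorithm with ballot length $t$ that uses $O\big(((m/t)\log m)^{54/\varepsilon^2}\big)$ voters. On every instance with at least that many voters and $\mathrm{opt}\ge\theta$, under any matroid constraint, it is $(1-\varepsilon)$-approximate with probability $1-O(1/m)$.*

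## 5 Inaccurate information

Suppose that, in addition, each answer is flipped independently with a known constant probability below $1/2$. Theorem 2 still holds, since an algorithm with accurate answers can simulate the flips.

Theorems 5 and 7 also hold, and no question needs to be repeated. Indeed, both algorithms use voters only through polls. For $|S|\le\sigma$, the law of the reported answers on $S$ is an invertible linear image of the law of $x_S$, and the inverse has norm $O(1)$. It therefore suffices to enlarge the batches by a constant factor.

## 6 Outlook

The ratio $1-1/e$ is a threshold for elicitation as well as for computation. Three questions remain. *First*, our lower bound holds for every ballot length, but our upper bounds need $t\ge\sqrt m\log m$. We do not know whether short ballots force an exponent that grows with $k$. *Second*, we do not know the best ratio attainable with exponent 3, and we have not optimized the constant $2/3$. *Third*, it is open whether the constants in the upper bounds can be made polynomial in $k$.

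## A Proof of Theorem 2

**The instance.** Let $h=\lceil8/\varepsilon\rceil$, so that $22\le h\le9/\varepsilon\le k$. By the intermediate value theorem, some $\lambda\in(1,1+2/h)$ satisfies
$$h(\lambda-1)=\lambda^2(1-1/k).$$
Note that $\lambda^3<1.3$. Put $p=\lambda/k$ and $w=(\lambda-1)/(h-1)$.

Let $\mu$ be the following law on subsets of a $k$-set: a uniform $h$-subset with probability $w$, and a uniform singleton otherwise. Let $M_i$ be the probability that it contains $i$ given elements. Then
$$M_1=\frac{1+w(h-1)}k=p,\qquad M_2=\frac{wh(h-1)}{k(k-1)}=p^2,\qquad M_3=p^2\,\frac{h-2}{k-2}\le hp^3 .$$
Since $1-p\ge e^{-p}(1-p^2)$, we also have
$$(1-p)^k\ge e^{-\lambda}(1-\lambda^2/k)\ge e^{-1}(1-2/h)^2\ge 1/e-\varepsilon/4>1/4.\tag{2}$$

Choose a uniformly random $k$-set $O\subseteq C$. In the *planted* experiment, each voter independently draws her approvals in $O$ from $\mu$, and approves every other candidate independently with probability $p$. Thus $\mathrm{CC}(O)=1$. In the *null* experiment, all entries are independent Bernoulli($p$) variables, independent of $O$.

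It suffices to bound the success probability of a deterministic algorithm in the planted experiment. We may assume that it never repeats a query. Let $q=\varepsilon m^3/(1000t^2)$.

**One voter.** Fix a pattern of answers on $j$ members of $O$, with $i\le2$ approvals. Expand its probability by inclusion-exclusion over the $j-i$ disapproved members. The terms of degree at most two agree in the two experiments. By the Bonferroni inequalities, both remainders have sign $(-1)^{3-i}$ and absolute value at most $\binom{j-i}{3-i}hp^3$. Hence
$$\big|\mathbb P_{\rm planted}(\text{pattern})-p^i(1-p)^{j-i}\big|\le\binom{j-i}{3-i}hp^3.\tag{3}$$

Let $Q_v$ be the set of candidates that voter $v$ is asked about during the whole run, and let $x_{v,c}$ be her answers. Let $L_v$ be the ratio of the planted to the null probability of those answers, given $O$. We claim that
$$(1-L_v)_+\le4h\sum_{T\subseteq Q_v\cap O,\ |T|=3}\ \prod_{c\in T}(x_{v,c}+p).\tag{4}$$
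Say she approves $i$ of the $j$ members of $Q_v\cap O$. If $i\ge3$, the sum is at least 1. If $i\le2$, then (2) and (3) bound the left side by $4h\binom{j-i}{3-i}p^{3-i}$. The triples containing all $i$ approved members contribute at least this much to the right side.

**All voters.** In the null experiment, we may generate each voter's answers from her own stream of independent Bernoulli($p$) bits. Charge each triple in $Q_v$ to the first of its three queries. Given the history before that query, its factor $x_{v,c}+p$ has mean $2p$. The other two factors come from the next $t-1$ bits of the stream. Therefore
$$\mathbb E_{\rm null}\sum_v\ \sum_{T\subseteq Q_v,\ |T|=3}\ \prod_{c\in T}(x_{v,c}+p)\le q\cdot2p\cdot\binom{t-1}2(2p)^2\le4p^3t^2q .$$

The likelihood ratio of the entire transcript is $\prod_vL_v$. In the null experiment the transcript is independent of $O$, and a given triple lies in $O$ with probability at most $(k/m)^3$. By (4), the total variation distance between the two laws of the pair ($O$, transcript) is
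$$\mathbb E_{\rm null}\Big(1-\prod_vL_v\Big)_+\le\mathbb E_{\rm null}\sum_v(1-L_v)_+\le16h\lambda^3\frac{t^2q}{m^3}<0.19 .$$

**The output.** Call a committee $W$ *lucky* if $hp^3\binom{|W\cap O|}3>\varepsilon/2$. By Markov's inequality, the null probability of a lucky output is at most
$$\frac2\varepsilon\, hp^3\,\frac{k^3}6\Big(\frac km\Big)^3\le\frac{3.9}{\varepsilon^2}\Big(\frac\varepsilon3\Big)^3<0.06 .$$
Its planted probability is therefore below $0.25$.

Given $O$, a committee that is not lucky has expected score at most $1-1/e+3\varepsilon/4$, by (2) and the case $i=0$ of (3). By Hoeffding's inequality, the probability that some committee exceeds its expected score by at least $\varepsilon/4$ is at most $m^ke^{-n\varepsilon^2/8}\le m^{-k}$. So the algorithm succeeds with probability at most $0.25+m^{-k}<1/3$. ∎

## B Proofs of Lemma 3 and Lemma 4

*Proof of Lemma 3.* We apply the Frank-Wolfe method to $G(y)=\mathbb E[1-e^{-\delta u}]/\delta\in[0,1/\delta]$, starting from $y=0$. The derivative of $G$ in direction $\mathbf 1_W-y$ is $g_W=\mathbb E[e^{-\delta u}(J_W-u)]$. The second derivative along this segment is at least $-k^2$.

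Split $C$ into $O(m/t)$ blocks of size at most $t/2$, and poll each block together with the support of $y$. By linearity, this estimates every $g_W$ within $\eta/4$. Stop if all estimates are at most $3\eta/4$. Otherwise we know a valid $W$ with $g_W\ge\eta/2$. Moving a fraction $\eta/(2k^2)$ of the way towards $\mathbf 1_W$ increases $G$ by at least $\eta^2/(8k^2)$. There are thus $O(1)$ steps, and each adds at most $k$ candidates to the support. ∎

*Proof of Lemma 4.* Put $\gamma=\eta^2/(5d)$, $L=\lceil d2^k/\gamma\rceil$, $r=\lceil2^d(d+2)\ln m\rceil$ and $\Delta=8Lrm/t$. A *sample* contains each candidate independently with probability $1/\Delta$.

Let $R_0=K$, and obtain $R_{j+1}$ from $R_j$ by adding $r$ independent samples. By a Chernoff bound, $R=R_L$ has size at most $t/4$ with probability $1-O(1/m)$. Let $s_0=0$ and $s_{j+1}=ks_j+|K|+d$. For $1\le|T|\le d$, define
$$H_j(T)=\min\{H(x_T\mid x_S):S\subseteq R_j,\ |S|\le s_j\},$$
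where $H$ is entropy in nats. These values lie in $[0,d]$ and are non-increasing in $j$. For disjoint nonempty $T,U$ with $|T\cup U|\le d$, let
$$I_j(T,U)=H_j(T)+H_j(U)-H_j(T\cup U).$$

Split $C$ into $O(m/t)$ blocks of size at most $t/(2d)$, and poll $R$ together with every union of $d$ blocks. This estimates all the conditional entropies above within $\gamma$. We obtain estimates $\hat H_j$ within $\gamma$ and $\hat I_j$ within $3\gamma$.

Call $T$ *$j$-stable* if $\hat H_j(T)-\hat H_{j+1}(T)\le3\gamma$. Let $\mathcal D_j$ consist of the sets $E$ with $2\le|E|\le d$ such that every nonempty proper subset $T$ of $E$ is $j$-stable and has $\hat I_j(T,E\setminus T)>8\gamma$. Set $\mathcal D=\bigcup_{j<L}\mathcal D_j$.

**Property (a).** First, we show that
$$U\subseteq R_{j+1}\quad\Longrightarrow\quad H_j(T)-H_{j+1}(T)\ge I_j(T,U).\tag{5}$$
Indeed, if $S$ attains $H_j(T\cup U)$, then
$$H_{j+1}(T)\le H(x_T\mid x_{S\cup U})=H(x_{T\cup U}\mid x_S)-H(x_U\mid x_S)\le H_j(T\cup U)-H_j(U).$$

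Following [16], call a family $\mathcal G$ of $i$-sets *spread* if $|\mathcal G|>\Delta^i$ and every nonempty $V$ with $|V|\le i$ lies in at most $\Delta^{i-|V|}$ members. Let $X$ count the members of a spread family that are contained in one sample. Then $\mathbb EX>1$. Grouping pairs of members by their intersection gives
$$\mathbb EX^2\le(\mathbb EX)^2+\sum_{U\in\mathcal G}\ \sum_{\emptyset\ne V\subseteq U}\Delta^{i-|V|}\Delta^{-(2i-|V|)}\le2^i(\mathbb EX)^2 .$$
So $\mathbb P(X>0)\ge2^{-i}$.

For $|T|+i\le d$, call $(T,i)$ *$j$-rich* if there is a spread family of $i$-sets $U$, each disjoint from $T$ and with $I_j(T,U)>5\gamma$. Richness, and a choice of such a family, depend only on $R_j$. The probability that $R_{j+1}$ contains no member of that family is at most $(1-2^{-d})^r\le m^{-d-2}$. By a union bound and (5), with probability $1-O(1/m)$ no $j$-rich pair $(T,i)$ has $T$ $j$-stable, for any $j<L$.

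Suppose that some nonempty $T$ lies in more than $\Delta^i$ members $E\in\mathcal D_j$ of size $|T|+i$. Choose such a pair $(T,i)$ with $i$ minimal; necessarily $i\ge1$. By minimality, the sets $E\setminus T$ form a spread family. Each has $I_j(T,E\setminus T)>5\gamma$, so $(T,i)$ is $j$-rich. But $T$ is $j$-stable by the definition of $\mathcal D_j$, a contradiction. Summing over $j<L$ proves (a).

**Property (b).** Fix $W$. The sum of $H_j(T)$ over all nonempty $T\subseteq W$ with $|T|\le d$ is at most $d2^k$. For some $j<L$ it therefore drops by at most $\gamma$ from $j$ to $j+1$, and then all these sets are $j$-stable. Choose any $j$ at which they are all $j$-stable.

Let $S$ be the union of $K$ and the sets attaining the estimated minima $\hat H_j(\{c\})$ for $c\in W$. Then $S\subseteq R_j$ and $|S|\le s_{j+1}$. For $c\in W$ and $T$ as above,
$$H(x_c\mid x_S)\le\hat H_j(\{c\})+\gamma,\qquad H(x_T\mid x_S)\ge H_{j+1}(T)\ge\hat H_j(T)-4\gamma .$$

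Let $T$ be free. No subset of $T$ belongs to $\mathcal D_j$, so each subset of size at least two splits into two parts with $\hat I_j\le8\gamma$. Splitting repeatedly gives $\sum_{c\in T}\hat H_j(\{c\})-\hat H_j(T)\le8\gamma(d-1)$. Hence
$$\sum_{c\in T}H(x_c\mid x_S)-H(x_T\mid x_S)\le9d\gamma .$$
The left side is the expected relative entropy of the law of $x_T$ given $x_S$ with respect to the product of its marginals. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $\sqrt{9d\gamma/2}\le\eta$. ∎

## C Proof of Theorem 5

Use $\eta=\theta/(3000(k^3+3))$ in both lemmas. Estimate $\Psi$ within $\eta$, and perform the rounding and the final comparison with loss at most $\eta$ each.

**The number of voters.** Steps 1, 2 and 5 use $O((m/t)^3)$ polls. For step 3, note that $M$ sets of size $O(\Delta)=o(t)$ can be packed into $O(1+M\Delta/t)$ bins of size at most $t/4$. We use two kinds of polls.

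*Pairs with $N(a,c)=\emptyset$.* By Lemma 4(a), each of the $m$ sets $\{a\}\cup N(a)$ has size $O(\Delta)$. Pack them into $O(m\Delta/t)$ bins, and split $C$ into $O(m/t)$ blocks of size at most $t/4$. Poll $R$ together with each combination of a bin and a block.

*Pairs with $N(a,c)\ne\emptyset$.* For fixed $a$, the corresponding sets $\{c\}\cup N(a,c)$ have size $O(\Delta)$ each and total size $O(\Delta^2)$, again by Lemma 4(a). Merge them into $O(\Delta)$ groups of size $O(\Delta)$, and add $\{a\}\cup N(a)$ to each group. Pack the resulting $O(m\Delta)$ sets, over all $a$, into $O(m\Delta^2/t)$ bins. Poll $R$ together with each bin.

In total there are $O(m^2\Delta/t^2+m\Delta^2/t)=O((m/t)^3\log^2m)$ polls, each using $O(\log m)$ voters.

These polls suffice for step 4. We have
$$\Psi(W)=\sum_z\big(\mathbb E[\Phi_W\mathbf 1\{x_{S(W)}=z\}]\big)_+,$$
a sum of $O(1)$ terms. Also, $\Phi_W$ is a sum of $O(1)$ bounded functions, each depending only on the members of $W$ in one set $\{a,c\}\cup N(a)\cup N(a,c)$.

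**The certificate.** Let $F$ count the free triples in $W$ whose members are all approved. We claim that every ballot satisfies
$$\mathbf 1\{J_W\ge1\}-\tfrac32(J_W-1)_+-\tfrac12F\ \le\ \Phi_W\ \le\ \mathbf 1\{J_W\ge1\}.\tag{6}$$

The first approved member of $W$, if there is one, contributes exactly 1 to $\Phi_W$. Let $c$ be a later approved member. The first approved member either lies in $N(c)$, giving $A_c=1$, or is counted by $Z_c$. So $c$ contributes at most 0. This proves the upper bound, and with it $\Psi(W)\le\mathrm{CC}(W)$.

Each such $c$ contributes at least $-Z_c$. Since $(Z_c-2)(Z_c-3)\ge0$, we have $Z_c\le\frac32+\frac12\binom{Z_c}2$. If $b<a$ are both counted by $Z_c$, then $a,b\notin N(c)$ and $b\notin N(a)\cup N(a,c)$. Thus $\{b,a,c\}$ is an approved free triple with last element $c$. Summing over $c$ proves the lower bound.

**The ratio.** Let $O$ be an optimal valid committee and $S=S(O)$. Define
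$$\kappa=\mathbb P(J_O\ge1\mid x_S),\qquad\xi=\mathbb E[(J_O-1)_+\mid x_S],\qquad\lambda=\kappa+\xi=\mathbb E[J_O\mid x_S].$$
Then $\mathbb E\kappa=\mathrm{opt}$.

The sum of $\prod_{c\in T}\mathbb E[x_c\mid x_S]$ over all triples $T\subseteq O$ is at most $\lambda^3/6$. By (6) and Lemma 4(b),
$$\Psi(O)\ge\mathbb E\big(\kappa-\tfrac32\xi-\tfrac1{12}\lambda^3\big)_+-k^3\eta .$$
If $\xi\le\kappa/2$, then $\lambda^3\le\kappa+6\xi$, because $\kappa\le1$ and $(1+s)^3\le1+6s$ for $0\le s\le1/2$. The expression in parentheses is then at least $\frac{11}{12}\kappa-2\xi$. If $\xi>\kappa/2$, the latter quantity is negative. Therefore
$$\mathrm{CC}(W_2)\ge\Psi(O)-2\eta\ge\mathbb E\big(\tfrac{11}{12}\kappa-2\xi\big)_+-(k^3+2)\eta.\tag{7}$$

Next, $u$ is a function of $x_S$, since $K\subseteq S$. By concavity, $1-e^{-\lambda}\le1-e^{-u}+e^{-u}(\lambda-u)$. By Lemma 3, the last term has expectation at most $\eta$. With (1), this gives
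$$\mathrm{CC}(W_1)\ge\mathbb E[1-e^{-\lambda}]-2\eta.\tag{8}$$

If $\kappa=0$ then $\xi=0$, so we may write $\xi=s\kappa$ with $s\ge0$. By concavity, $1-e^{-\lambda}\ge\kappa(1-e^{-1-s})$. Combining (8) and (7) with weights $7/8$ and $1/8$, the better committee has score at least $\mathbb E[\kappa\, g(s)]-(k^3+2)\eta$, where
$$g(s)=\tfrac78\big(1-e^{-1-s}\big)+\tfrac18\big(\tfrac{11}{12}-2s\big)_+ .$$
The function $g$ is concave on $[0,11/24]$ and increasing afterwards. Since $g(0)>0.6676$ and $g(11/24)>0.671$, we have $g\ge0.667$ everywhere. The output therefore has score at least
$$0.667\,\mathrm{opt}-(k^3+3)\eta\ge\tfrac23\,\mathrm{opt}.\qquad∎$$

## D Proof of Theorem 7

Put $\delta=\varepsilon/3$, and let $d$ be the least odd integer with $d\ge e/\delta^2$. Then $d\le27/\varepsilon^2$. Let $\eta=\delta\theta/(2^k+4)$. Obtain $y$ from Lemma 3, and write $w=e^{-\delta u}$. Apply Lemma 4 with $K$ the support of $y$.

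For $Q\subseteq C$, define its closure
$$\mathrm{cl}(Q)=Q\cup\{b:\ b\in E\text{ and }E\setminus\{b\}\subseteq Q\text{ for some }E\in\mathcal D\}.$$

**The polls.** We cover $R\cup\mathrm{cl}(T)$ for every $T$ with $|T|<d$. Let $Q$ contain each candidate independently with probability $\rho=c_0t/(m\Delta)$, where $c_0\le1$ is a small constant. Note that $\rho\Delta\le1$.

Condition on $T\subseteq Q$, and count the pairs $(E,b)$ with $b\in E\in\mathcal D$ and $E\setminus\{b\}\subseteq Q$. We group them by $i=|E\setminus(T\cup\{b\})|$ and apply Lemma 4(a).

- Pairs for which $E\setminus\{b\}$ misses $T$ have $i\ge1$. Their expected number is $\sum_iO(m\Delta^i)\rho^i=O(m\Delta\rho)$.
- Pairs for which $E\setminus\{b\}$ meets $T$ have expected number $\sum_iO(\Delta^{i+1})\rho^i=O(\Delta)$.

For small $c_0$, the conditional expectation of $|\mathrm{cl}(Q)|$ is thus at most $t/4$. By Markov's inequality, with probability at least $\rho^{d-1}/2$ we have both $T\subseteq Q$ and $|\mathrm{cl}(Q)|\le t/2$.

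Draw $O(\rho^{-(d-1)}\log m)$ independent sets $Q$, and poll $R\cup\mathrm{cl}(Q)$ whenever $|\mathrm{cl}(Q)|\le t/2$. This covers every $T$ with probability $1-O(1/m)$. Including the two lemmas, we use $O(((m/t)\log m)^{2d})$ voters.

**The certificate.** Fix an ordered committee $W$, and write $M(V)=\prod_{c\in V}(1-x_c)$. For a free $T\subseteq W$, let $V_T$ be the set of $b\in W$ that precede all of $T$ and for which $T\cup\{b\}$ is free. Thus $V_\emptyset=W$.

Every nonempty free subset of $W$ is uniquely of the form $T\cup\{c\}$ with $T$ free and $c\in V_T$. Define $B_\emptyset=\emptyset$ and
$$B_{T\cup\{c\}}=B_T\cup\big(\{b\in V_T:b<c\}\setminus V_{T\cup\{c\}}\big).$$
Adding a new element $b$ of this set to the free set $T\cup\{c\}$ destroys freeness. So, by induction, $B_T\subseteq\mathrm{cl}(T)$.

We have $M(V_T)=1-\sum_{c\in V_T}x_cM(\{b\in V_T:b<c\})$, and $V_{T\cup\{c\}}\subseteq\{b\in V_T:b<c\}$. Hence
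$$x^TM(B_T)M(V_T)=x^TM(B_T)-\sum_{c\in V_T}x^{T\cup\{c\}}M(B_{T\cup\{c\}})M(V_{T\cup\{c\}}).$$
Start from $T=\emptyset$ and iterate to depth $d$. Since $d$ is odd, we obtain
$$\mathbf 1\{J_W\ge1\}=\Phi'_W+\sum_{T\text{ free},\ |T|=d}x^TM(B_T)M(V_T),\tag{9}$$
where all sums are over subsets of $W$ and
$$\Phi'_W=\sum_{T\text{ free},\ 1\le|T|<d}(-1)^{|T|+1}x^TM(B_T).$$

Define
$$\Psi'(W)=\mathbb E\big[w\,(\mathbb E[\Phi'_W\mid x_{S(W)}])_+\big].$$
The weight $w$ is a function of $x_{S(W)}$, and $B_T\subseteq W\cap\mathrm{cl}(T)$. So the polls estimate every $\Psi'(W)$ within $\eta$. By (9), $\Psi'(W)\le\mathbb E[w\,\mathbf 1\{J_W\ge1\}]$.

The algorithm takes the valid $W$ with the largest estimate, and rounds $y'=(1-\delta)\mathbf 1_W+\delta y$ with loss at most $\eta$.

**The ratio.** Define $O$, $\kappa$ and $\lambda$ as in Appendix C. The remainder in (9) is at most the number of approved free $d$-sets. By Lemma 4(b),
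$$\Psi'(O)\ge\mathbb E\big[w\,(\kappa-\lambda^d/d!)_+\big]-2^k\eta\ \ge\ \mathbb E[w\kappa]-\frac ed\,\mathbb E[w\lambda]-2^k\eta .$$
The second step uses $\kappa\le1$ and $\min(1,\lambda^d/d!)\le\lambda/(d!)^{1/d}\le e\lambda/d$.

By Lemma 3, the inequality $se^{-s}\le1-e^{-s}$, and (1) applied to $\delta y$,
$$\mathbb E[w\lambda]\le\mathbb E[wu]+\eta\le\mathbb E[1-w]/\delta+\eta\le\mathrm{opt}/\delta+\eta .$$
As $e/d\le\delta^2$, the chosen committee $W$ satisfies
$$\mathbb E[w\,\mathbf 1\{J_W\ge1\}]\ge\Psi'(O)-2\eta\ge\mathbb E[w\kappa]-\delta\,\mathrm{opt}-(2^k+3)\eta .$$

For every ballot, $1-\prod_c(1-y'_cx_c)$ is at least $1-w$. It is at least $1-\delta$ when $J_W\ge1$. It is therefore at least $1-w+(w-\delta)\mathbf 1\{J_W\ge1\}$. By (1) and $\mathrm{CC}(W)\le\mathrm{opt}$, the output has score at least
$$\mathbb E[1-w+w\kappa]-2\delta\,\mathrm{opt}-(2^k+4)\eta .$$
Finally, $1-w+w\kappa\ge\kappa$ and $(2^k+4)\eta\le\delta\,\mathrm{opt}$. So the score is at least $(1-3\delta)\,\mathrm{opt}=(1-\varepsilon)\,\mathrm{opt}$. ∎
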